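# The Sharp Cost of Low-Capacity Actuation in Many-Armed Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best-arm identification with $K$ arms when the learner controls a stateful agent, which sees no rewards, through a known discrete memoryless channel of capacity $C>0$ nats. We show that any elimination algorithm can be run with $K/(eC)+K+\tilde O(K^{2/3}/C)$ extra rounds, with high probability. An explicit Bernoulli instance shows that no protocol improves the constant $1/e$ when $K\to\infty$, $C\to0$ and the error probability vanishes slowly. For Gaussian arms in a joint many-arm, high-confidence, low-capacity limit, we show that the optimal time is given by a rate-distortion formula.

## I. Introduction

Karakas, Hanna, Yang and Fragouli [1] recently studied best-arm identification (BAI) in which commands reach the agent through a discrete memoryless channel (DMC). Their strongest scheme, Packetized Successive Elimination (PSE), pays only an additive overhead. It requires positive zero-error capacity $C_0$, and spends about $K\log 2/C_0$ rounds per phase to describe an arbitrary active set.

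We ask how small the overhead can be. In PSE the agent learns exactly which arms have been eliminated, and this is more than it needs. If a fraction $f$ of the arms it is pulling are eliminated, then naming *some* of them costs about $\log(1/f)$ nats each. Meanwhile only a fraction $f$ of its pulls are wasted. This suggests a waste of $f\log(1/f)/C\le 1/(eC)$ pulls per arm, where $C$ is the Shannon capacity. We prove that this cost is attainable and, on weak channels, unavoidable.

We treat three reward models.

- **Case 1 (Arbitrary rewards).** An elimination algorithm that makes $H$ pulls on a clean link can be reproduced, with probability $1-\delta$, in $H+K/(eC)+K+\tilde O(K^{2/3}/C)$ rounds. This holds on every DMC with $C>0$, including those with $C_0=0$. Here $\tilde O$ hides logarithms of $K$, $1+CH$ and $1/\delta$.
- **Case 2 (Bernoulli rewards).** Let $K\to\infty$ and $\delta=1/\log K$. On every channel, some instance forces every protocol to pay an overhead of $K/(eC)-K-o(K/C)$. More generally, on a family of instances with clean time $K\ll H\le(1-1/e)K/C$, the optimal time $T$ is given to first order by
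$$H=T\big(1-e^{-CT/K}\big).$$
For $H\ll K/C$ this is a square-root law, $T\sim\sqrt{KH/C}$.
- **Case 3 (Gaussian rewards).** Suppose the gaps are bounded away from zero, $\log K\ll\log(1/\delta)\ll K/\log K$, and $C\log(1/\delta)$ has a finite positive limit. We determine the optimal time to first order for every limiting gap profile. The worst profile obeys the same equation.

As in [1], time bounds hold with high probability, not in expectation. The constant $1/e$ is sharp as $C\to0$. For fixed $C$, our bounds leave a window of $\pm K+o(K)$ around $K/(eC)$.

**Related Work.** Arm erasures have been studied for regret [2], [3] and for BAI [4]. In particular, [3] proves an $\Omega(K/(1-\varepsilon))$ regret bound at erasure probability $\varepsilon\ge1/2$, for an agent that repeats its last command. Imprecise arm selection with the executed arm observed is treated in [5]. Rate-distortion theory is used in [6] to send contextual-bandit policies to many parallel agents over a rate-limited link. The idea that pull counts must carry $\Omega(K)$ information about the instance appears in the batch-memory lower bound of [7]. To our knowledge, no earlier work gives the optimal overhead over a general DMC.

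Our tools have classical sources. The law behind our hard instance, an atom at zero mixed with an exponential, is the optimal input of the additive exponential noise channel [8], [9]. The cost $\log(1/f)$ per point appears in the rate-distortion theory of point processes [10], [11]. We also use successive elimination [12], change of measure [13], and exploration followed by verification [14]. What is new here is the lazy elimination scheme, the reduction of BAI to these coding problems, and the resulting sharp bounds.

**Paper Organization.** Section II sets up the model. Sections III–V treat the three cases, and the appendices contain the complete proofs.

## II. Model and Objectives

### A. Bandit instance and actuation channel

There are $K\ge2$ arms, indexed by $\mathcal K=\{0,\dots,K-1\}$, and we write $k=K-1$. Arm $a$ gives i.i.d. rewards with mean $\mu_a$. The best arm $a^\star$ is unique, and $\Delta_a=\mu_{a^\star}-\mu_a$. Logarithms are natural.

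We use the stateful model of [1]. In round $t$ the learner sends $X_t\in\mathcal K$ through a known DMC $W$, and the agent receives $Y_t$. The agent pulls an arm chosen as a function of $Y_1,\dots,Y_t$. The learner sees the reward but neither $Y_t$ nor the arm. The agent sees no rewards.

Our schemes are deterministic. Our lower bounds also allow shared randomness and feedback of $Y_t$ to the learner.

### B. Objective

A protocol that stops, at a round $\tau$, either outputs an arm or abstains. It is **$\delta$-correct** if, on every instance of the reward model, it outputs a wrong arm with probability at most $\delta$.

A protocol **$(T,\beta)$-solves** $\mu$ if, on every relabeling of $\mu$, it outputs the best arm within $T$ rounds with probability at least $1-\beta$. Relabeling prevents the instance from being built into the agent. In asymptotic statements, *solves in time $T$* means that $\beta\to0$.

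*Remark 1.* Abstention, which [1] does not allow, only strengthens our lower bounds. To remove it for sub-Gaussian rewards, reserve rounds $1,2,4,\dots$ for a public cycle through all arms, and run successive elimination on those samples. Return whichever answer comes first. The answer is right with probability at least $1-2\delta$, and the delay is $O(\log\tau)$.

### C. Packets

Let $C\in(0,\log K]$ be the capacity of $W$. Since $W$ may vary with $K$, we need a coding bound that is uniform over channels.

**Lemma 1.** *Let $\eta\in(0,1)$ and $\lambda=16\eta^{-2}\log(4eK/\eta)$. For every $n$ there is a length-$n$ code with at least $e^{(1-\eta)nC}$ messages and maximal error probability at most $3e^{-nC/\lambda}$.*

The proof is in App. D.

### D. The cost curve

For $H,B>0$, let $\Phi(H,B)$ be the unique $T$ satisfying
$$H=\begin{cases}T(1-e^{-T/B}),&T\le B,\\ T-B/e,&T\ge B.\end{cases}\tag{1}$$
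The function $\Phi$ is increasing in both arguments and homogeneous of degree one. It satisfies $\Phi(H,B)\le H+B/e$, and $\Phi(H,B)\sim\sqrt{HB}$ as $H/B\to0$.

## III. Case 1: Arbitrary Rewards via Lazy Packetized Elimination (LPE)

An *elimination algorithm* $\mathsf A$ starts with $S_1=\mathcal K$. In sweep $r$ it pulls each arm of $S_r$ once. Using the rewards so far, it then stops or chooses a nonempty $S_{r+1}\subseteq S_r$. Its pull count is $\tau_{\rm clean}=\sum_r|S_r|$. The clean algorithm underlying PSE has this form, after reordering pulls within each phase.

### A. Deletion codebooks

**Lemma 2.** *Let $A\subseteq\mathcal K$ be nonempty and $x>0$. There is a family $\mathcal F(A,x)$ of at most $K^4e^x$ subsets of $A$ such that every $Z\subsetneq A$ contains some $F\in\mathcal F(A,x)$ with*
$$\frac{|Z\setminus F|}{|A\setminus F|}\le e^{-x/|F|}.\tag{2}$$
*The right side is read as $0$ when $F=\emptyset$.*

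*Proof.* We use a standard random covering. Fix $z<|A|$. A uniform $b$-subset of $A$ lies in a given $z$-set with probability $p_b=\prod_{i=0}^{b-1}\frac{z-i}{|A|-i}$. Take the largest $b\le z$ with $p_b\ge e^{-x}/K$, and draw $\lceil K/p_b\rceil$ independent $b$-subsets.

A given $z$-set contains none of them with probability at most $e^{-K}<2^{-K}$. So some draw serves all $z$-sets. Over all $z$ this uses at most $2K^3e^x\le K^4e^x$ sets.

If $b=z$, the left side of (2) is zero. Otherwise it equals $\rho=(z-b)/(|A|-b)\ge1/K$. Maximality gives $p_b\rho<e^{-x}/K$, so $p_b<e^{-x}$ and $b\ge1$. Every factor of $p_b$ is at least $\rho$, so $\rho^b<e^{-x}$. ∎

### B. Lazy Packetized Elimination

The agent keeps a list that contains the active set, and sweeps it without pausing. The learner transmits continuously to shorten the list.

> **Algorithm 1: LPE**
>
> **Require:** an elimination algorithm $\mathsf A$, a rate $R>0$, and codes of lengths $n_1\le n_2\le\cdots$, the $j$th having at least $K^4e^{Rn_j}$ messages.
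>
> 1. Packets are sent back to back. During packet $j$ the agent holds a list $A_j$, with $A_1=\mathcal K$.
> 2. **Sweep:** in each round the agent pulls the next arm of its current list in increasing order. If there is none, it starts a new sweep with the smallest arm.
> 3. **Simulate:** in sweep $r$ the learner passes the rewards of the arms in $S_r$ to $\mathsf A$. It stops when $\mathsf A$ does.
> 4. **Send:** let $r_j$ be the sweep containing the first round of packet $j$. This packet names a set $F_j\in\mathcal F(A_j,Rn_j)$ given by Lemma 2 for $Z=A_j\setminus S_{r_j}$.
> 5. **Delete:** after packet $j$, the agent sets $A_{j+1}=A_j\setminus F_j$.

The learner tracks the agent by assuming correct decoding. The agent's behavior after a decoding error is immaterial.

**Theorem 1.** *(a) If all packets are decoded correctly, LPE reproduces the clean run of $\mathsf A$. If $\tau_{\rm clean}<\infty$ and $J$ is the last packet begun, then*
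$$\tau\le\Phi(\tau_{\rm clean}+K,\;K/R)+(1+2\log K)\,n_J .$$

*(b) For every DMC with $C>0$, every $\eta\in(0,1/4]$ and every $\delta\in(0,1)$, the codes can be chosen so that, with probability at least $1-\delta$, LPE reproduces the clean run and*
$$\tau\le\Phi\Big(\tau_{\rm clean}+K,\frac{K}{(1-2\eta)C}\Big)+O\Big(\frac{\log K\,\log(K/\eta)}{\eta^2C}\log\frac{K(1+C\tau_{\rm clean})}{\delta}\Big).$$
*The implied constant is absolute.*

*Proof sketch.* By (2), a packet that deletes few arms leaves few eliminated arms on the list. At most $K$ arms are ever deleted, so Jensen's inequality bounds the total waste. Full proof in App. A.

Taking $\eta=K^{-1/3}/4$ gives the following.

**Corollary 1.** *With probability at least $1-\delta$,*
$$\tau\le\tau_{\rm clean}+\frac{K}{eC}+K+O\Big(\frac{K^{2/3}\log^2K}{C}\log\frac{K(1+C\tau_{\rm clean})}{\delta}\Big).$$

*Remark 2.* If $C_0>0$, two inputs are never confused. Part (a) then applies with $n_j=\lceil8\log_2K\rceil$ and $R=\frac12\log2$. The overhead is $O(K)$ with certainty, however many phases the algorithm runs.

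## IV. Case 2: Bernoulli Rewards and a Matching Lower Bound

### A. The information carried by pull counts

We attach to each arm a *demand* $G_a$, a number of pulls that a correct protocol must usually give it. To meet the demands without much waste, the agent must learn about them through the channel.

Let $N_a$ count the pulls of arm $a$ in the first $T$ rounds. If the learner stops earlier, we feed the channel a fixed symbol and let the agent continue.

**Lemma 3.** *Assign arms $1,\dots,k$ to $d$ classes of prescribed sizes, uniformly at random. Given the classes, let $G_1,\dots,G_k$ be independent, with laws depending only on the class. The rewards may depend on these variables. Let $\iota$ be uniform on $\{1,\dots,k\}$ and independent of everything else. Then every protocol satisfies*
$$\mathbb EN_\iota\le\frac Tk,\qquad I(G_\iota;N_\iota)\le\frac{CT+(d-1)\log K}{k}.$$

For $\epsilon\in(0,1]$, put $\kappa(\epsilon)=\epsilon\log(e/\epsilon)$.

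**Lemma 4.** *Let $u,\theta>0$. Let $G$ be zero with probability $e^{-u}$, and otherwise exponential with mean $\theta$. Suppose $N\ge0$ satisfies*
$$\Pr(N<G\mid G>0)\le\epsilon,\qquad \mathbb EN\le(1-3\kappa(\epsilon))\theta .$$
*Then $I(G;N)\ge u$.*

Both lemmas are proved in App. D.

### B. The hard instance

Fix an integer $1\le m<k$ and set
$$u=\log\frac{k}{k-m},\qquad\theta=\frac uC,\qquad H=m\theta,\qquad T_0=k\theta .$$
Then $H=T_0(1-e^{-CT_0/k})$. Let $\mu^{(m)}$ be the Bernoulli instance with one arm of mean $1$, with $m$ *hard* arms of mean $e^{-1/\theta}$, and with $k-m$ arms of mean $0$.

**Theorem 2.** *Consider Bernoulli rewards and any DMC with $C>0$.*

*(a) For every $\delta\in(0,1)$ there is a $\delta$-correct elimination algorithm, independent of $m$ and $C$, that on a clean link $(T,2m^{-1/3})$-solves $\mu^{(m)}$ with*
$$T=(1+m^{-1/3})H+K+O\Big(\frac{1+\theta\log K}{\delta}\log\frac K\delta\Big).$$

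*(b) If a $\delta$-correct protocol over $W$ $(T,\beta)$-solves $\mu^{(m)}$, with $\delta+\beta\le1$, then*
$$T\ge\min\Big\{\big(1-3\kappa(\delta+\beta)\big)T_0,\;\;T_0-\frac{\log K}{C}\Big\}.$$

*Proof sketch.* An arm can be discarded when it first returns a zero, and essentially no earlier. Up to rounding, these waiting times have the law in Lemma 4. Full proof in App. B.

**Corollary 2.** *Let $K\to\infty$ and $\delta=1/\log K$, with arbitrary channels of positive capacity.*

*(i) Let $m=\lfloor(1-1/e)k\rfloor$. A clean $\delta$-correct elimination algorithm solves $\mu^{(m)}$ in time $H+K+o(K/C)$. Every $\delta$-correct protocol over $W$ needs time at least $H+(1-o(1))K/(eC)$.*

*(ii) Let $\log^3K\ll m\le(1-1/e)k$ and $H/K\to\infty$. A clean $\delta$-correct elimination algorithm solves $\mu^{(m)}$ in time $(1+o(1))H$. The optimal time over $W$ is $(1+o(1))\Phi(H,K/C)$, and LPE attains it.*

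*Proof.* In both parts $u\le1$, so $T_0=\Phi(H,k/C)$. Also $CT_0=ku\ge m\gg\log^3K$. Hence Theorem 2(b) gives $T\ge(1-o(1))T_0$.

In (i), $u\to1$, so $T_0\sim K/C$ and $T_0-H\sim K/(eC)$. The last term in Theorem 2(a) is $O(\log^3K/C)$, because $C\le\log K$.

In (ii), $\theta\to\infty$, so that term is $O(\theta\log^3K)=o(H)$. Run the clean algorithm and LPE with $\delta/2$ each. For fixed $\eta$, the error term in Theorem 1(b) is $O(\log^3K/C)=o(T_0)$. Now let $\eta\to0$ slowly. ∎

The overhead here is measured against the clean algorithm of Theorem 2(a). Part (i) therefore shows that no scheme improves the constant in Corollary 1 for all elimination algorithms.

*Example.* Suppose a command arrives intact with probability $\rho\in(0,1)$, and is otherwise replaced by a uniform arm. Then $C_0=0$, so PSE does not apply, and the inflation factor for unmixing in [1] is $\rho^{-2}$. If $\rho\to0$ and $\rho K\to\infty$, then $C\sim\rho\log(\rho K)$. The sharp overhead term is therefore $K/(e\rho\log(\rho K))$.

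## V. Case 3: Gaussian Rewards and an Exact Law for Every Gap Profile

Let rewards be Gaussian with unit variance, and put $L=\log(1/\delta)$ and $g_a=2/\Delta_a^2$. For $c>0$ and a law $P$ with bounded support in $[0,\infty)$, define
$$\Gamma(P,c)=\inf\Big\{\max\Big(\mathbb EN,\frac{I(G;N)}{c}\Big):\;G\sim P,\;N\ge G\text{ a.s.}\Big\}.\tag{3}$$
In units of $KL$ rounds, the first term is the time to execute an allocation and the second is the time to describe it. Without the second term, the value is $\mathbb EG$, corresponding to the clean cost $\sum_{a\ne a^\star}2L/\Delta_a^2$.

**Theorem 3.** *Let $K\to\infty$, $\delta\to0$ and $CL\to c\in(0,\infty)$. Consider instances with all $g_a\le\bar g$, for a fixed $\bar g$, such that the empirical law of $(g_a)_{a\ne a^\star}$ converges weakly to $P$.*

*(a) If $\delta$-correct protocols solve these instances in time $T$, then $\liminf T/(KL)\ge\Gamma(P,c)$.*

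*(b) Suppose also that $\log K\ll L\ll K/\log K$. For every $\gamma>0$ there are $\delta$-correct protocols that solve these instances in time $(\Gamma(P,c)+\gamma)KL$. They use $\bar g$ but not $P$.*

*Proof sketch.* Arm $a$ has demand close to $Lg_a$, so Lemma 3 gives (a). For (b), a short pilot estimates the demands. The arms are split into groups, and the allocation for each group is transmitted while the previous group is sampled. Full proof in App. C.

**Corollary 3.** *Fix $c,h>0$, and let $\theta$ solve $h=\theta(1-e^{-c\theta})$. The supremum of $\Gamma(P,c)$ over boundedly supported $P$ with mean at most $h$ equals $\theta$.*

*Proof.* Let $N=G+Z$, with $Z$ an independent exponential of mean $\theta-h$. Then $\mathbb EN\le\theta$. The exponential maximizes entropy for a given mean, so $I(G;N)\le\log\frac{\theta}{\theta-h}=c\theta$, as in [9].

Conversely, take $G$ as in Lemma 4 with $u=c\theta$, so that $\mathbb EG=h$. Let $P$ be the law of $G'=\min\{G,\theta\log(1/\epsilon)\}$. Any $N\ge G'$ generated from $G'$ has $\Pr(N<G\mid G>0)\le\epsilon$ and $I(G';N)\ge I(G;N)$. Lemma 4 gives $\Gamma(P,c)\ge(1-3\kappa(\epsilon))\theta$. Let $\epsilon\to0$. ∎

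The largest excess $\theta-h=\theta e^{-c\theta}$ is $1/(ec)$, which is again $K/(eC)$ rounds.

*Example (two gaps).* Let $P$ put mass $p\in(0,1)$ on $g_1$ and the rest on $g_0<g_1$. Rounding $N$ down to $\{g_0,g_1\}$ increases neither term of (3). With $h_2$ the binary entropy,
$$\Gamma(P,c)=\min_{p\le q\le1}\max\Big\{g_0+q(g_1-g_0),\;\frac{h_2(p)-q\,h_2(p/q)}{c}\Big\}.$$
The channel is therefore free to first order exactly when $c\,\mathbb EG\ge h_2(p)$.

## Appendix A: Proof of Theorem 1

In Steps 1–3, assume that all packets are decoded correctly.

### Step 1: Coupling

Draw an infinite reward sequence for each arm, and use it in both runs. A packet begun in sweep $r$ or earlier deletes only arms outside $S_r$. So the list contains $S_r$ until sweep $r$ ends, and each arm of $S_r$ receives its $r$th pull in that sweep. By induction, $\mathsf A$ sees exactly its clean rewards. Each sweep has at most $K$ rounds, so $\tau\le K\tau_{\rm clean}$.

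### Step 2: Counting useful rounds

For $t\le\tau$, let $r(t)$ be the current sweep and $A(t)$ the current list. Let $\ell_r$ and $\ell_r'$ be the list sizes in the first and last rounds of sweep $r$. This sweep has at most $\ell_r$ rounds, and $\ell_r\ge\ell'_r\ge|S_r|$. Hence
$$\sum_{t:\,r(t)=r}\frac{|S_r|}{|A(t)|}\le\frac{|S_r|\,\ell_r}{\ell_r'}\le|S_r|+\ell_r-\ell'_r .$$
Since $\ell_{r+1}\le\ell'_r$, summing gives
$$\sum_{t\le\tau}\frac{|S_{r(t)}|}{|A(t)|}\le\tau_{\rm clean}+K.\tag{4}$$

### Step 3: Jensen's inequality

Part (a) is trivial if $J=1$, so let $J\ge2$. Define $\psi(x)=x/e$ on $[0,1]$ and $\psi(x)=e^{-1/x}$ for $x\ge1$. This function is increasing and concave, and $\psi(x)\ge e^{-1/x}$ everywhere. The right side of (1) equals $T(1-\psi(B/T))$.

Put $a_j=|A_j|$, $s_j=|S_{r_j}|$ and $b_j=|F_j|$, and let $a_{J+1}=a_J-b_J\ge1$. For $2\le j\le J$, inequality (2) gives
$$\frac{s_j}{a_{j+1}}\ge1-e^{-Rn_j/b_j}\ge1-\psi\Big(\frac{b_j}{Rn_{j-1}}\Big).$$
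Each round of packet $j-1$ contributes at least $s_j/a_{j-1}$ to (4). Set $w_j=a_{j+1}/a_{j-1}\in(0,1]$ and $Q=\sum_{j=2}^Jn_{j-1}w_j$. Using Jensen's inequality and $\sum_jw_jb_j\le K$,
$$\tau_{\rm clean}+K\ge\sum_{j=2}^Jn_{j-1}w_j\Big[1-\psi\Big(\frac{b_j}{Rn_{j-1}}\Big)\Big]\ge Q\Big[1-\psi\Big(\frac{K}{RQ}\Big)\Big].$$
Thus $Q\le\Phi(\tau_{\rm clean}+K,K/R)$. Moreover,
$$\sum_{j=2}^J(1-w_j)\le\sum_{j=2}^J\log\frac{a_{j-1}}{a_{j+1}}\le2\log K.$$
Therefore $\tau\le\sum_{j\le J}n_j\le Q+(1+2\log K)n_J$, which proves (a).

### Step 4: Choosing the codes

Use Lemma 1 with $n_j=\lceil(\lambda/C)\log(6j^2/\delta)\rceil$, and set $R=(1-2\eta)C$. There are enough messages because $\eta n_jC\ge\eta\lambda\ge4\log K$. Given the past, packet $j$ fails with probability at most $\delta/(2j^2)$. These probabilities sum to less than $\delta$.

Finally, $n_1\ge1/C$ gives $J\le1+C\tau\le1+CK\tau_{\rm clean}$. Since $\lambda\ge C$, we have $n_J\le(2\lambda/C)\log(6J^2/\delta)$. Substituting into (a) proves (b). ∎

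## Appendix B: Proof of Theorem 2

Let $V_a$ be the index of the first zero in arm $a$'s reward sequence. On $\mu^{(m)}$ we may write $V_a=\lfloor G_a\rfloor+1$ for $a\ne a^\star$. Here the $G_a$ are independent, exponential with mean $\theta$ for hard arms, and zero for the others.

### Step 1: The clean algorithm

Eliminate each arm at its first zero, and abstain if no arm remains. Suppose exactly one arm $b$ remains for the first time after sweep $r_0$. Continue through sweep $n=\lceil(2r_0/\delta)\log(2K/\delta)\rceil$, and output $b$ if it survives.

To prove correctness, take any Bernoulli instance and put $q=1-\mu_{a^\star}$. If $q=0$, the best arm is never eliminated. Otherwise, union bounds give
$$\Pr\Big(V_{a^\star}\le\frac{\delta}{2q}\Big)\le\frac\delta2,\qquad\Pr\Big(\exists b:\;V_b-1\ge\frac{\log(2K/\delta)}{q}\Big)\le\frac\delta2 .$$
A wrong output $b$ requires $r_0\ge V_{a^\star}$ and $V_b-1\ge n$. These cannot both hold outside the two displayed events.

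On $\mu^{(m)}$ the algorithm outputs $a^\star$ after at most $k+\sum_aG_a+n$ pulls. By Chebyshev's inequality, $\sum_aG_a\le(1+m^{-1/3})H$ except with probability $m^{-1/3}$. Also $r_0\le1+2\theta\log K$ except with probability $1/K$. This proves (a).

### Step 2: Every protocol must see the zeros

Fix a labeling of $\mu^{(m)}$ with best arm $0$, and fix a hard arm $a$. Let $E$ be the event that the protocol outputs $0$ within $T$ rounds, before arm $a$ has returned a zero.

Form another instance by changing the means of arms $a$ and $0$ to $1$ and $1-\xi$. Its unique best arm is $a$. Every full transcript in $E$, including the agent's actions, is at least $(1-\xi)^T$ times as likely under the new instance. Hence $(1-\xi)^T\Pr(E)\le\delta$, and letting $\xi\to0$ gives $\Pr(E)\le\delta$.

If $N_a<G_a$, arm $a$ returns no zero in the first $T$ rounds. Then either $E$ occurs or the protocol fails to output $0$ in time. Therefore
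$$\Pr(N_a<G_a)\le\delta+\beta.\tag{5}$$

### Step 3: Conclusion

Choose the hard set uniformly among the $m$-subsets of $\{1,\dots,k\}$. Then $G_\iota$ has the law in Lemma 4, and (5) gives $\Pr(N_\iota<G_\iota\mid G_\iota>0)\le\delta+\beta$.

If $T\le(1-3\kappa(\delta+\beta))T_0$, Lemma 4 gives $I(G_\iota;N_\iota)\ge u$. Lemma 3 with $d=2$ then gives $CT+\log K\ge ku=CT_0$. This proves (b). ∎

## Appendix C: Proof of Theorem 3

Throughout, $\eta$ is fixed, and constants may depend on $\eta$, $\bar g$ and $c$. Let $\iota$ be a uniform suboptimal arm. By weak convergence, $g_\iota$ can be coupled with $G\sim P$ so that $\Pr(|g_\iota-G|>\eta)\to0$.

### Step 1: Stability

**Lemma 5.** *Let $G-G'-N'$ be a Markov chain of nonnegative variables with $G\le M$, and let $s\ge0$. Suppose $\Pr(G>G'+s)+\Pr(N'<G')\le\epsilon\le1/2$. Then there is $N$ with $G\le N\le M$ and*
$$\mathbb EN\le\mathbb EN'+s+\epsilon M,\qquad I(G;N)\le I(G';N')+h_2(\epsilon).$$

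*Proof.* The event $\{N'+s<G\}$ has probability at most $\epsilon$. Put $N=M$ on this event and $N=\min\{N'+s,M\}$ otherwise. Then $N$ is a function of $N'$ and the event's indicator, and both bounds follow. ∎

### Step 2: The converse

Put $G'_a=\eta\max\{\lfloor g_a/\eta\rfloor-1,0\}\ge g_a-2\eta$. Consider an arm with $G'_a>0$, so that $G'_a\le g_a-\eta$. Let $n_0=\lfloor LG'_a\rfloor$ and $\zeta=\eta/(3\bar g)$. Raise this arm's mean to $\mu_{a^\star}+\xi$, with $\xi>0$ small enough that
$$v:=n_0(\Delta_a+\xi)^2/2\le(1-2\zeta)L.$$

Let $\Lambda$ be the log-likelihood ratio of the arm's first $n_0$ rewards, original law against new law. Under the original law, $\Lambda\sim\mathcal N(v,2v)$.

Let $E$ be the event that $N_a\le n_0$ and $a^\star$ is output within $T$ rounds. This event depends on arm $a$'s rewards only through the first $n_0$. Under the new instance it has probability at most $\delta$. Therefore
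$$\Pr(E)\le\Pr(\Lambda>(1-\zeta)L)+e^{(1-\zeta)L}\delta\le\frac{2}{\zeta^2L}+\delta^\zeta .$$
So $\Pr(N_a/L<G'_a)\le\Pr(E)+\beta\to0$, uniformly over arms and labelings.

Label the best arm $0$ and permute the others uniformly. Apply Lemma 3, with the at most $1+\bar g/\eta$ values of $G'_a$ as classes. Then apply Lemma 5 with $G'=G'_\iota$, $N'=N_\iota/L$, $s=3\eta$ and $M=\bar g$, drawing $G\sim P$ from $G'$ by the coupling above. We obtain
$$\Gamma(P,c)\le\max\Big\{\frac{T}{kL}+3\eta,\;\frac{CT}{ck}\Big\}+o(1).$$
Since $CL\to c$ and $\eta$ is arbitrary, (a) follows.

### Step 3: Pilot and allocation

Let $\eta=1/J$ for an integer $J\ge2$. Put $M=\lceil\bar g\rceil+2$, $\mathcal G=\{\eta,2\eta,\dots,M\}$ and $d=|\mathcal G|^2$. For a law $\pi$ on $\mathcal G^2$, let $\bar v(\pi)$ be the mean of its second coordinate and $I(\pi)$ its mutual information. Put
$$D(\pi)=\max\{\bar v(\pi),\;I(\pi)/(CL)\}\ge\eta .$$

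The agent first pulls each arm $\lceil\sqrt{L\log K}\rceil$ times, which takes $o(KL)$ rounds. Let $b$ be the empirically best arm and $\hat\Delta_a$ the empirical gaps. For $a\ne b$, let $\hat g_a$ be the least point of $\mathcal G$ that is at least $2/\hat\Delta_a^2+\eta$, or $M$ if there is none.

Since $L\gg\log K$, all empirical means are accurate to $o(1)$ with probability $1-o(1)$. The gaps are at least $\sqrt{2/\bar g}$. Hence, with probability $1-o(1)$,
$$b=a^\star\quad\text{and}\quad g_a+\eta/2\le\hat g_a\le g_a+3\eta\ \text{ for all }a\ne b.\tag{6}$$

The learner chooses $v_a\in\mathcal G$ with $v_a\ge\hat g_a$ to minimize $D(\pi_0)$, where $\pi_0$ is the joint type of $(\hat g_a,v_a)_{a\ne b}$. We claim that, on (6),
$$D(\pi_0)\le\Gamma(P,c)+6\eta+o(1).\tag{7}$$
Take a pair $(G',N')$ within $\eta$ of the infimum in (3). Apply Lemma 5 with $\hat g_\iota$ in the role of $G$ and $s=4\eta$, and round $N$ up to $\mathcal G$. The resulting law is within $O(1/K)$ of an admissible joint type. Mutual information is uniformly continuous on a fixed finite alphabet, so (7) follows.

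### Step 4: Describing the allocation

We use Alon's necklace theorem [15]. It states that a row of beads in $d$ colors, with every color count divisible by $J$, can be cut in at most $(J-1)d$ places so that the pieces form $J$ groups with identical color counts.

Color arm $a\ne b$ by $(\hat g_a,v_a)$. Set aside fewer than $J$ arms of each color to obtain divisibility, and apply the theorem. Every group has the same size $k'\le K/J$ and the same joint type $\pi$, with $D(\pi)=D(\pi_0)+o(1)$. A *header* specifying $b$, the set-aside arms, the groups and $\pi$ takes one of $K^{O(1)}$ values.

Next we use type covering [16]. Let $\pi_1,\pi_2$ be the marginals of $\pi$. A uniform sequence of type $\pi_2$ has joint type $\pi$ with a given sequence of type $\pi_1$ with probability at least $(k'+1)^{-d}e^{-k'I(\pi)}$. Random selection and a union bound therefore give a codebook of size $K^{O(1)}e^{k'I(\pi)}$ containing such a partner for every sequence of type $\pi_1$. Fix one codebook for each $k'$ and $\pi$ in advance.

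For each group, the learner picks a partner $v'$ of that group's vector $\hat g$. Since $\pi$ is supported on pairs with $v\ge g$, we have $v'_a\ge\hat g_a$.

### Step 5: The pipeline

The learner sends the header in $\lceil\eta KL\rceil$ rounds. There follow $J+1$ frames of length
$$n=\lceil(1+3\eta)D(\pi)KL/J\rceil .$$
In frame $i\le J$, the learner sends the codebook index for group $i$. In frame $i+1$, the agent pulls each arm $a$ of that group $n_a=\lceil Lv'_a\rceil$ times. Spare rounds are ignored.

For large $K$, these pulls fit because $k'(L\bar v(\pi)+1)\le n$. The indices fit by Lemma 1, because $(1-\eta)(1+3\eta)\ge1+\eta/2$ gives
$$(1-\eta)nC\ge k'I(\pi)+\Omega(K).$$
The header also fits. Each of the $J+1$ packets fails with probability $e^{-\Omega(K/\log K)}=o(\delta)$, whatever the pilot data.

Finally, the agent pulls each set-aside arm $n_a=\lceil LM\rceil$ times and arm $b$ exactly $n_b=\lceil L\sqrt K\rceil$ times. By (7), on (6) the total time is at most
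$$KL\big[(1+\eta)(1+3\eta)(\Gamma(P,c)+6\eta)+\eta+o(1)\big].$$
Since $\Gamma(P,c)\le\bar g$, this is at most $(\Gamma(P,c)+\gamma)KL$ for large $K$ and some $\eta$ depending only on $\gamma$ and $\bar g$.

### Step 6: Verification

Let $\tilde\mu_a$ be the mean of the $n_a$ fresh samples of arm $a$, and put $\sigma_a^2=1/n_a+1/n_b$. The learner outputs $b$ if
$$\tilde\mu_b-\tilde\mu_a>\sigma_a\sqrt{2\log(2/\delta)}\quad\text{for all }a\ne b,$$
and abstains otherwise.

For large $K$, the run coincides with an ideal run without decoding errors, except with probability $\delta/2$. In the ideal run, condition on the pilot. If $b\ne a^\star$, the comparison with $a^\star$ passes with probability at most $\delta/2$. So the protocol is $\delta$-correct on every Gaussian instance.

On (6), we have $n_a\ge L(g_a+\eta/2)$ and $n_a/n_b\to0$. Hence
$$\Delta_a/\sigma_a\ge(1-o(1))\sqrt{2L\big(1+\eta/(2\bar g)\big)}.$$
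Some comparison fails with probability at most $Ke^{-\Omega(L)}\to0$. This proves (b). ∎

## Appendix D: Proofs of the Remaining Lemmas

### A. Proof of Lemma 1

Mix a capacity-achieving input law with the uniform law, giving the latter weight $\eta/4$. By concavity, the mutual information is $I\ge(1-\eta/4)C$. The ratio $\ell=W(Y\mid X)/P_Y(Y)$ is at most $\Lambda=4K/\eta$. Put $s=\eta/(4\log(e\Lambda))$, so that $(1-s)\Lambda^{-s}\ge1-\eta/4$.

The functions $F(x)=x\log x-x+1$ and $F_s(x)=(1-s)x+s-x^{1-s}$ vanish at $1$, as do their derivatives. On $(0,\Lambda]$ we have $F_s''\ge s(1-s)\Lambda^{-s}F''$. Hence $F_s\ge s(1-\eta/4)F$ on $[0,\Lambda]$.

Let $\mathbb E_0$ denote expectation under $P_X\times P_Y$. Since $\mathbb E_0\ell=1$ and $\mathbb E_0F(\ell)=I$,
$$\mathbb E\,\ell^{-s}=\mathbb E_0\ell^{1-s}=1-\mathbb E_0F_s(\ell)\le e^{-s(1-\eta/2)C}.$$
Let $i_n$ be a sum of $n$ independent copies of $\log\ell$, and put $t=(1-3\eta/4)nC$. Markov's inequality gives $\Pr(i_n\le t)\le e^{-s\eta nC/4}=e^{-nC/\lambda}$.

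Feinstein's lemma [17] provides, for every $M$, a code with $M$ messages and maximal error at most $\Pr(i_n\le t)+Me^{-t}$. For $M=\lceil e^{(1-\eta)nC}\rceil$, the second term is at most $2e^{-\eta nC/4}\le2e^{-nC/\lambda}$. ∎

### B. Proof of Lemma 3

We may assume that $T$ is an integer. The first bound holds because $\sum_aN_a\le T$.

Write $\mathbf G$ and $\mathbf N$ for the vectors of demands and counts. Let $U$ be all randomness available to the agent, which is independent of $\mathbf G$. Then $\mathbf N$ is a function of $(U,Y^T)$, and $(\mathbf G,U,Y^{t-1})-X_t-Y_t$ is a Markov chain. Hence
$$I(\mathbf G;\mathbf N)\le\sum_{t\le T}I(\mathbf G;Y_t\mid U,Y^{t-1})\le\sum_{t\le T}I(X_t;Y_t)\le CT.$$

The class vector is an i.i.d. vector conditioned to have its expected type. That type is the most likely of at most $K^{d-1}$ types [16]. By data processing, $\mathrm{KL}(P_{\mathbf G}\|\prod_aP_{G_a})\le(d-1)\log K$. Relative entropy to a product law is superadditive, so
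$$\sum_aI(G_a;N_a)\le\mathbb E\,\mathrm{KL}\Big(P_{\mathbf G\mid\mathbf N}\Big\|\prod_aP_{G_a}\Big)=I(\mathbf G;\mathbf N)+\mathrm{KL}\Big(P_{\mathbf G}\Big\|\prod_aP_{G_a}\Big).$$
Finally, $G_\iota$ is independent of $\iota$, so $I(G_\iota;N_\iota)\le k^{-1}\sum_aI(G_a;N_a)$. ∎

### C. Proof of Lemma 4

Scale so that $\theta=1$. Put $f=e^{-u}$, $w=1/f-1$ and $\kappa=\kappa(\epsilon)$. Define
$$\phi(g,x)=\begin{cases}\exp(u+g/f-wx),&g\le x,\\ \epsilon,&g>x.\end{cases}$$
For every $x\ge0$,
$$\mathbb E[\phi(G,x);\,G\le x]=\frac{e^{-wx}}{f}\Big(f+(1-f)\int_0^xe^{wg}\,dg\Big)=1.$$
Thus $\mathbb E\phi(G,x)\le1+\epsilon(1-f)$. The Donsker–Varadhan inequality gives
$$I(G;N)\ge\mathbb E\log\phi(G,N)-\epsilon(1-f).$$

Let $E=\{N<G\}$, so that $\Pr(E)\le\epsilon(1-f)$. With $t=\log(1/\epsilon)$,
$$\mathbb E[G;E]\le t\Pr(E)+\mathbb E(G-t)_+\le(1-f)\kappa .$$
Since $\mathbb EG=1-f$, splitting the expectation over $E$ and its complement yields
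$$I(G;N)\ge u(1-\epsilon)+w(1-\kappa)-w\,\mathbb EN-(1-f)\kappa .$$
Now $u\le w$, $1-f\le w$ and $\epsilon\le\kappa$. The right side is therefore at least $u+w(1-3\kappa-\mathbb EN)\ge u$. ∎
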